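# Lower bounds for stable sampling along multiple rank-1 lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kämmerer, Potts and Taubert proved a detection guarantee for dimension-incremental approximation with exact cubature rules. They proposed extending it to multiple rank-1 lattices by means of Marcinkiewicz–Zygmund inequalities. We bound what this relaxation can save. Consider trigonometric polynomials with $n$ prescribed frequencies in $\{0,\dots,n\}^d$, where $d\ge2$ is fixed, and call a sampling set stable if the largest sample controls the $L_2$ norm up to a factor $(\log n)^b$, with $b\ge1$ fixed. For every fixed $L$, we show that a stable union of $L$ lattices needs total size $n^{1+1/L-o(1)}$ for the worst frequency set. The exponent is sharp. If each lattice has at most $n(\log n)^b$ nodes, the number of lattices needed in the worst case is $\log n/(\log\log n)^{1+o(1)}$. The lower bounds allow lattices of any rank and size, arbitrary shifts and arbitrary nonnegative weights.

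*2020 AMS Mathematics Subject Classification:* 41A17, 42B05, 65D32, 65T40, 65Y20

## 1 Introduction

Dimension-incremental methods, see e.g. [16], find the large coefficients of a multivariate function by working through a sequence of candidate sets. For each candidate set $K$ they need sampling nodes from which the coefficients with indices in $K$ can be computed quickly and reliably. Kämmerer, Potts and Taubert [14, Thm. 3.5] proved a detection guarantee when these nodes form a cubature rule that is exact for products of the candidate basis functions. Among the rules in their experiments, only the single rank-1 lattice is exact. In [14, Rem. 1.2] they therefore suggest assuming an $L_2$-Marcinkiewicz–Zygmund (MZ) inequality instead, with a view to multiple rank-1 lattices. Bartel and Taubert [4] carried out such an analysis for a subsampled single lattice, building on [3].

For $n$ frequencies in a cube of edge length $O(n)$, a single rank-1 lattice with $O(n^2)$ nodes suffices, and the axis cross shows that this order is necessary [10]. The same obstruction halves the convergence rate in spaces of mixed smoothness [5]. Unions of several lattices were introduced in [11] to avoid it. There are randomized constructions with $O(\log n)$ lattices of size $O(n)$ [12], and deterministic ones with slightly larger lattices [8]. Each lattice costs one FFT and one pass through the frequency set, so both the number and the sizes of the lattices matter.

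For unions of two or more lattices, we know of no superlinear lower bound in the literature. The lower bounds for MZ inequalities in [2] concern unrestricted nodes, of which $O(n)$ suffice at any fixed positive distortion.

In this paper we show that a stable union of at most polylogarithmically many lattices, of sizes $M_1,\dots,M_L$, must in the worst case satisfy

$$\prod_{\ell=1}^L\max\Big\{1,\frac{E\,M_\ell}{n}\Big\}\ \ge\ n^{1-\beta}.$$

Here $\beta\in(0,1)$ is arbitrary, $n$ is large, and $E=\exp((\log\log n)^{O_\beta(1)})$. Theorem 3.5 gives the precise statement. Random lattices of prime sizes $M_\ell>n$ succeed as soon as $\prod_\ell(M_\ell/n)\ge n$. Hence the optimal exponent for $L$ lattices is $1+1/L$. Moreover, at polylogarithmic oversampling, the logarithmic number of lattices in [12] can be reduced by at most a factor $(\log\log n)^{1+o(1)}$.

Our frequency sets contain a star of many collinear points in each of several prescribed directions. For one direction, this is a pattern problem of arithmetic Kakeya type [7]. The closest precedents we know are Tao's slopes with sum-difference exponent near $2$ [18] and the lower bound for the maximum load of linear hashing in [1]. Sharing the digits of one center among several requirements is a device used in [15]. The new ingredients are the stars themselves, with a sharp budget for their directions, and the argument that turns them into a polynomial that is small at every node.

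The remainder of this section fixes the setting and recalls the upper bound. Section 2 constructs the frequencies, Section 3 proves the lower bound, and Section 4 derives the complexity statements. Section 5 lists open questions.

### 1.1 Multiple lattices and stability

Let $\mathbb T=\mathbb R/\mathbb Z$ and $\mathrm e(\theta)=\exp(2\pi\mathrm i\theta)$, and let $\|\theta\|_{\mathbb T}$ be the distance from $\theta$ to $\mathbb Z$. For finite $K\subset\mathbb Z^d$, let $\Pi_K$ be the span of the functions $\mathrm e(k\cdot x)$, $k\in K$. We write $\|\cdot\|_2$ for the norm of $L_2(\mathbb T^d)$.

A *block of size $M$* is a set of one of the following two kinds:

- a coset $\Delta+\Lambda$ of a subgroup $\Lambda\subset\mathbb T^d$ with $M$ elements;
- a progression $\{\Delta+j\xi: j=0,\dots,M-1\}$ with $\Delta,\xi\in\mathbb T^d$.

The rank-1 lattice $\Lambda(z,M)=\{jz/M: j=0,\dots,M-1\}$, $z\in\mathbb Z^d$, is a block. A multiple rank-1 lattice is a union of such lattices.

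For a finite node set $X\subset\mathbb T^d$, we define the *stability constant*

$$\mathcal S(X,K)=\sup_{0\ne p\in\Pi_K}\frac{\|p\|_2}{\max_{x\in X}|p(x)|}.$$

Suppose that weights $w_x\ge0$ give an MZ inequality

$$A\|p\|_2^2\le\sum_{x\in X}w_x|p(x)|^2\le B\|p\|_2^2,\qquad p\in\Pi_K.$$

Testing with a monomial shows $\sum_xw_x\le B$. Therefore

$$\mathcal S(X,K)^2\le A^{-1}\sum_{x\in X}w_x\le B/A. \tag{1.1}$$

A lower bound on $\mathcal S$ thus applies to all weights at once, and in particular to all subsamples of $X$. The size of a block always counts the whole block, including nodes of weight zero.

**Remark 1.1.** A large stability constant affects every reconstruction method. If $\mathcal S(X,K)>\kappa$, take $p\in\Pi_K$ with $\|p\|_2=\kappa$ and $|p|\le1$ on $X$. Using disjoint bump functions, choose a smooth $r$ with $\|r\|_\infty\le1$ and $r=p$ on $X$. Both functions $\pm(p-r)$ vanish on $X$ and lie within uniform distance $1$ of $\Pi_K$. For one of them, the coefficients on $K$ computed from the samples have $\ell_2$ error at least $\kappa-1$.

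### 1.2 Aliasing and the upper bound

The following is Kämmerer's argument [12, Sec. 3], with the lattice sizes left free.

**Proposition 1.2.** *Let $K\subset\{0,\dots,n\}^d$ with $|K|=n$. Let $M_1,\dots,M_L>n$ be primes with $\prod_\ell(M_\ell/n)\ge n$. Then there are rank-1 lattices $\Lambda_\ell=\Lambda(z_\ell,M_\ell)$ such that*

$$\|p\|_2^2\le\sum_{\ell=1}^L\frac1{M_\ell}\sum_{j=0}^{M_\ell-1}|p(jz_\ell/M_\ell)|^2,\qquad p\in\Pi_K.$$

*In particular, $\mathcal S(\bigcup_\ell\Lambda_\ell,K)\le\sqrt L$.*

*Proof.* Draw the vectors $z_\ell$ independently and uniformly modulo $M_\ell$. Say that $k\in K$ aliases on $\Lambda_\ell$ if $k\cdot z_\ell\equiv k'\cdot z_\ell\pmod{M_\ell}$ for some other $k'\in K$. This has probability at most $(n-1)/M_\ell$. So $k$ aliases on all $L$ lattices with probability less than $1/n$, and there is a choice for which no frequency does. By the discrete Parseval identity, the $\ell$-th mean is at least the sum of $|\hat p_k|^2$ over those $k$ that do not alias on $\Lambda_\ell$. ∎

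**Remark 1.3.** A matching lower bound cannot come from polynomials that vanish on $X$. Let $M\ge n^{4/3}$ be prime. By the same probability estimate, some lattice of size $M$ leaves fewer than $n^{2/3}$ frequencies aliased, and a second lattice of size $M$ separates these from each other. The two lattices determine every $p\in\Pi_K$ uniquely. We will see that stability can require size $n^{3/2-o(1)}$.

## 2 The frequency sets

We first illustrate the idea in one dimension. Let $Q_1,\dots,Q_L$ be distinct primes of order $q$, and let $h_1,\dots,h_L$ be directions of size at most $q^{L+1}$. Choose $0\le a<Q_1\cdots Q_L$ with $a\equiv-h_\ell\pmod{Q_\ell}$ for all $\ell$. For $y=1+jQ_\ell$ with $j\le t$, the number $ya+h_\ell$ is a multiple of $Q_\ell$ and takes only $O(tq^L)$ values. If $D$ is a common multiple of all these $y$, then

$$Da+\frac Dy\,h_\ell=\frac Dy\,(ya+h_\ell).$$

So, for fixed $t$ and $L$, a set of $O(q^L)$ integers contains a center together with $t$ further points in each direction $h_\ell$. This is the source of the exponent $(L+1)/L$. The construction below also keeps the frequencies small and allows unequal lattice sizes.

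### 2.1 Parameters

Fix $d\ge1$, $\beta\in(0,1)$ and $\gamma>1/\beta$. Choose $\alpha\in(1/\gamma,\beta)$ and $\gamma'\in(1/\alpha,\gamma)$. Then choose an integer $J$ so large that

$$u=\Big\lceil\frac{J+1}{1-\alpha}\Big\rceil+5\qquad\text{satisfies}\qquad \frac Ju>1-\beta.$$

In Sections 2 and 3, implied constants depend only on $d,\beta,\gamma$, and $n$ is sufficiently large in terms of these. Let

$$\kappa\ge\log n,\qquad E=\exp\big((\log\kappa)^\gamma\big),$$

and assume for now that $E\le n^2$. Put

$$t=\lceil\kappa^8\rceil,\qquad v=(\log\kappa)^{\gamma'},\qquad D=\prod_{p\le v,\ p\text{ prime}}p,\qquad\Theta=Dt.$$

Since $D\le4^v$ and $1<\gamma'<\gamma$, we have

$$\Theta=E^{o(1)}=n^{o(1)} \tag{2.1}$$

uniformly in $\kappa$. We choose the remaining parameters as follows.

- $Q_0,\dots,Q_{J-1}$ are distinct primes in $(t,2t]$, and $Q$ is their product.
- $U=t^u$, and $m$ is the largest integer with $2t^8(D+2)^dU^m\le n$.
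- $P$ is a prime with $2n^{2-\beta}\le P^d\le2^{d+1}n^{2-\beta}$.
- $W=\{h\in\mathbb Z^d:\|h\|_\infty<P/2\}$ is a system of representatives of $\mathbb F_P^d$.
- $R=2t^8DP$ and $n_0=n\,\Theta^{-c_0}$, where $c_0=c_0(d,\beta,\gamma)$ is a sufficiently large constant.

Then $1\le m\le\kappa$, $P>UQ$ and $2R+1\le n^{2/d}$. By maximality, $U^m\ge n\,\Theta^{-O(1)}$. Together with (2.1) and $J/u>1-\beta$, this gives

$$t^{mJ}\ge n^{1-\beta},\qquad U^m\ge9\kappa t\,n_0,\qquad\frac{2^{d+2}\Theta^2}{n_0}\le\frac En. \tag{2.2}$$

**Lemma 2.1.** *For every divisor $q$ of $Q$ there are $t$ distinct positive divisors $y$ of $D$ that are congruent to each other modulo $q$, are coprime to $Q$, and satisfy $y\le v\,(tq)^{1/(1-\alpha)}$.*

*Proof.* Let $k$ be the least integer with $v^{(1-\alpha)k}\ge tq$. Then $k=O(\log\kappa)$. The number $N_v$ of primes up to $v$ is at least a constant times $v/\log v$. Since $\alpha\gamma'>1$, we get $N_v/k\ge v^{1-\alpha}$.

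Hence there are $\binom{N_v}{k}\ge(N_v/k)^k\ge tq$ products of $k$ distinct primes up to $v$, and some residue class modulo $q$ contains $t$ of them. Each is at most $v^k\le v(tq)^{1/(1-\alpha)}$. Each is coprime to $Q$ because $v<t$. ∎

### 2.2 Stars with prescribed directions

A *slot* is a pair $(i,j)$ with $0\le i<m$ and $0\le j<J$. We order the slots by $i+mj$. For an interval $\sigma$ of slots, possibly empty, let

$$q_{\sigma,i}=\prod_{j:\,(i,j)\in\sigma}Q_j,\qquad q_\sigma=\operatorname{lcm}_i\,q_{\sigma,i}.$$

Only the first and the last prime occurring in $\sigma$ can be missing from $q_{\sigma,i}$. Thus $q_\sigma\le4t^2q_{\sigma,i}$.

Let $Y_\sigma$ be the set given by Lemma 2.1 for $q=q_\sigma$. For $y\in Y_\sigma$ and every $i$, the bound $tQ\le2^Jt^{J+1}$ yields

$$\frac{yQ}{q_{\sigma,i}}\le4vt^2(tQ)^{1/(1-\alpha)}\le t^{u-2}\le\frac Um. \tag{2.3}$$

Define

$$\mathcal H_\sigma=\{\eta\in\mathbb Z^m:\ 0\le\eta_i<Uq_{\sigma,i}\text{ for all }i\},$$

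$$\mathcal C_\sigma=\{c\in\mathbb Z^m:\ q_{\sigma,i}\mid c_i\text{ and }0\le c_i<(1+1/m)Uq_{\sigma,i}\text{ for all }i\}.$$

Their sizes satisfy

$$|\mathcal H_\sigma|\ge U^mt^{|\sigma|},\qquad|\mathcal C_\sigma|\le(1+2/m)^mU^m\le8U^m. \tag{2.4}$$

We transfer these sets to $\mathbb Z^d$ by a map modulo $P$ followed by lifting, a standard device of additive combinatorics due to Ruzsa. For $g=(g_*,g_0,\dots,g_{m-1})\in(\mathbb F_P^d)^{m+1}$, write $g[\eta]=g_*+\sum_i\eta_ig_i$. Let $K(g)$ consist of all $k\in\mathbb Z^d$ with $\|k\|_\infty\le(D+1)P/2$ whose residue modulo $P$ is one of

$$D\sum_ia_ig_i\quad\big(a\in\{0,\dots,Q-1\}^m\big),\qquad\frac Dy\,g[c]\quad\big(\sigma\text{ an interval},\ y\in Y_\sigma,\ c\in\mathcal C_\sigma\big).$$

There are at most $Q^m+8t(mJ+1)^2U^m\le t^4U^m$ such residues. Each has at most $(D+2)^d$ lifts. By the choice of $m$,

$$|K(g)|\le\frac{n}{2t^4}. \tag{2.5}$$

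**Lemma 2.2.** *Let $\sigma_1,\dots,\sigma_r$ be pairwise disjoint intervals of slots. For each $\ell$, let $h_\ell\in W$ be congruent to $g[\eta^{(\ell)}]$ for some $\eta^{(\ell)}\in\mathcal H_{\sigma_\ell}$. Then there is $k_0\in K(g)$ such that*

$$k_0+\frac Dy\,h_\ell\in K(g)\qquad\text{for all }\ell\text{ and all }y\in Y_{\sigma_\ell}.$$

*Proof.* For fixed $i$, the moduli $q_{\sigma_\ell,i}$ are pairwise coprime divisors of $Q$. All $y\in Y_{\sigma_\ell}$ lie in one invertible class modulo $q_{\sigma_\ell,i}$. The Chinese remainder theorem therefore gives $a_i\in\{0,\dots,Q-1\}$ with

$$ya_i+\eta_i^{(\ell)}\equiv0\pmod{q_{\sigma_\ell,i}}\qquad\text{for all }\ell\text{ and all }y\in Y_{\sigma_\ell}.$$

By (2.3), $ya+\eta^{(\ell)}\in\mathcal C_{\sigma_\ell}$. Let $k_0\in W$ represent $D\sum_ia_ig_i$. Then $k_0+(D/y)h_\ell$ has maximum norm at most $(D+1)P/2$ and is congruent to $(D/y)\,g[ya+\eta^{(\ell)}]$. ∎

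### 2.3 Correcting frequencies

The stars will give polynomials that are small at all nodes outside an exceptional set. To remove the exceptions, we add frequencies that approximate sharply localized functions. The next lemma is a dual form of known Kashin-type estimates for random sets of characters, cf. [9].

We use the following restricted isometry theorem [6, Thm. 12.31], see also [17]. Take an orthonormal system of $N$ functions bounded by $1$, and sample it at $n'\ge Cs\log^4N$ independent points drawn from the orthogonality measure, where $C$ is an absolute constant. With positive probability, the sampling matrix $\Phi$, scaled by $1/\sqrt{n'}$, satisfies

$$\tfrac12\|\zeta\|_{\ell_2}^2\le\|\Phi\zeta\|_{\ell_2}^2\le\tfrac32\|\zeta\|_{\ell_2}^2$$

for all $\zeta\in\mathbb C^N$ with at most $s$ nonzero entries.

**Lemma 2.3.** *There is $\Omega\subset\{-R,\dots,R\}^d$ with $|\Omega|\le n/2$ and the following property. For every trigonometric polynomial $f$ with frequencies in $\{-R,\dots,R\}^d$, there is $\tilde f\in\Pi_\Omega$ with*

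$$\|f-\tilde f\|_\infty=O\big((R^d/n)^{1/2}(\log n)^{d+2}\big)\,\|f\|_2.$$

*Proof.* Let $\Xi=(2R+1)^{-1}\mathbb Z^d/\mathbb Z^d$ and $N=|\Xi|$, so that $n\le N\le n^2$. The functions $k\mapsto\mathrm e(k\cdot x)$, $x\in\Xi$, are orthonormal for the uniform measure on $\{-R,\dots,R\}^d$. Apply the theorem with $n'=\lfloor n/2\rfloor$ and $s$ of order $n/\log^4n$. Let $\Omega$ be the set of sampled frequencies.

Suppose that $\sum_{x\in\Xi}\zeta_x\mathrm e(k\cdot x)=0$ for all $k\in\Omega$. Split $\zeta$ into pieces $\zeta^{(0)},\zeta^{(1)},\dots$ of $s$ entries each, in order of decreasing modulus. Then

$$\sum_{j\ge1}\|\zeta^{(j)}\|_{\ell_2}\le\frac{\|\zeta\|_{\ell_1}}{\sqrt s}.$$

Since $\Phi\zeta=0$, the norm $\|\zeta^{(0)}\|_{\ell_2}$ is at most $\sqrt3$ times this sum. Hence $\|\zeta\|_{\ell_2}\le3\|\zeta\|_{\ell_1}/\sqrt s$.

By duality, the distance from $f$ to $\Pi_\Omega$ in $\ell_\infty(\Xi)$ is the maximum of $|\sum_x\zeta_xf(x)|$ over such $\zeta$ with $\|\zeta\|_{\ell_1}\le1$. This is at most $3(N/s)^{1/2}\|f\|_2$. Passing from $\Xi$ to $\mathbb T^d$ costs the Lebesgue constant $O((\log R)^d)$ of equispaced trigonometric interpolation. ∎

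## 3 Theoretical lower bound

We call a list of blocks $X_1,\dots,X_L$ of sizes $M_1,\dots,M_L$ *undersized* if

$$L\le\kappa\qquad\text{and}\qquad\prod_{\ell=1}^L\max\{1,EM_\ell/n\}<n^{1-\beta}. \tag{3.1}$$

In particular, $M_\ell<n^2$ for all $\ell$. Our aim is one frequency set for which every undersized list is unstable. Until Lemma 3.4 we fix such a list. We write $X=\bigcup_\ell X_\ell$, and $X_G=\bigcup_{\ell\in G}X_\ell$ for $G\subset\{1,\dots,L\}$.

### 3.1 Grouping the blocks

Blocks that overlap heavily, even approximately, have to share one arm of the star. We detect such overlaps on the frequency side.

Call $Z\subset\mathbb Z^d$ *$G$-coherent* if all $h,h'\in Z$ satisfy

$$h-h'\in W\qquad\text{and}\qquad\|(h-h')\cdot x\|_{\mathbb T}\le1/\Theta\quad\text{for all }x\in X_G.$$

Translation and negation preserve coherence. The intersection of a $G$-coherent set and a $G'$-coherent set is $(G\cup G')$-coherent. Let $\omega_G$ be the largest size of a $G$-coherent set. We call $\mu_G=P^d/\omega_G\ge1$ the *effective size* of $G$.

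**Lemma 3.1.** *There is a partition $\mathcal G$ of $\{1,\dots,L\}$ such that*

$$\prod_{G\in\mathcal G}\max\{1,\mu_G/n_0\}<n^{1-\beta} \tag{3.2}$$

*and*

$$\mu_G\,\mu_{G'}\le n_0\,\mu_{G\cup G'}\qquad\text{for all distinct }G,G'\in\mathcal G. \tag{3.3}$$

*Proof.* We first bound the effective size of a single block. To do so, we split the cube $\{0,\dots,(P-1)/2\}^d$ into coherent classes.

If $X_\ell=\Delta+\Lambda$, classify $h$ by the character $\mathrm e(h\cdot x)$ that it induces on $\Lambda$, and by the arc of length $1/\Theta$ containing $h\cdot\Delta$. This gives at most $M_\ell\Theta$ classes. If $X_\ell$ is a progression, use arcs of length $1/(2\Theta)$ for $h\cdot\Delta$ and arcs of length $1/(2M_\ell\Theta)$ for $h\cdot\xi$. This gives at most $4M_\ell\Theta^2$ classes.

In both cases $\mu_{\{\ell\}}\le2^{d+2}\Theta^2M_\ell$. By (2.2) and (3.1), the partition into singletons satisfies (3.2).

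Among the partitions that minimize the product in (3.2), take one with the fewest parts. Merging two of its parts strictly increases the product, so

$$\max\{1,\mu_{G\cup G'}/n_0\}>\max\{1,\mu_G/n_0\}\,\max\{1,\mu_{G'}/n_0\}.$$

The left side exceeds $1$ and therefore equals $\mu_{G\cup G'}/n_0$. This gives (3.3). ∎

For each $G\in\mathcal G$, fix a $G$-coherent set $Z_G$ of size $\omega_G$ that contains $0$. Then $Z_G\subset W$, and

$$\|\nu h\cdot x\|_{\mathbb T}\le1/t\qquad\text{for }h\in Z_G,\ x\in X_G,\ \nu\in\{1,\dots,D\}. \tag{3.4}$$

Since $\mu_G\le n^{2-\beta}$ by (3.2), we also have $\omega_G\ge2$.

By (3.2) and (2.2), we can choose pairwise disjoint intervals of slots $\sigma_G$ with

$$|\sigma_G|=\big\lfloor\log_t\max\{1,\mu_G/n_0\}\big\rfloor.$$

From (2.4) and (2.2) we get $|\mathcal H_{\sigma_G}|\ge U^m\mu_G/(tn_0)\ge9\kappa\mu_G$. Fix a subset $\mathcal H_G\subset\mathcal H_{\sigma_G}$ with

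$$8\kappa\mu_G\le|\mathcal H_G|\le9\kappa\mu_G. \tag{3.5}$$

None of these choices depends on $g$.

### 3.2 Probability estimates

Now draw $g$ uniformly at random. If some element of $Z_G\setminus\{0\}$ is congruent to $g[\eta]$ for some $\eta\in\mathcal H_G$, let $h_G$ be the lexicographically first such element, and put

$$F_G(x)=\frac1t\sum_{y\in Y_{\sigma_G}}\mathrm e\Big(\frac Dy\,h_G\cdot x\Big).$$

Otherwise $h_G$ is undefined and $F_G=0$.

If all $h_G$ are defined, take $k_0$ from Lemma 2.2 and set

$$p_g(x)=\mathrm e(k_0\cdot x)\Big(1-\sum_{G\in\mathcal G}F_G(x)\Big).$$

Otherwise set $p_g=0$. In either case, $p_g\in\Pi_{K(g)}$ and $\|p_g\|_\infty\le2\kappa$.

**Lemma 3.2.** *We have $\mathbb P(\|p_g\|_2\ge1)\ge3/4$. Moreover, $\mathbb P(h_G=h)\le9\kappa\mu_G/P^d$ for all $G\in\mathcal G$ and all $h$.*

*Proof.* Since $P>UQ$, the elements of $\mathcal H_G$ are distinct modulo $P$. The vectors $g[\eta]$, $\eta\in\mathcal H_G$, are therefore uniform and pairwise independent. The second assertion follows from (3.5) and the union bound.

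The number of $\eta$ for which $g[\eta]$ is represented in $Z_G\setminus\{0\}$ has mean at least

$$8\kappa\mu_G\,\frac{\omega_G-1}{P^d}\ge4\kappa,$$

and its variance is at most its mean. By Chebyshev's inequality, $h_G$ is undefined with probability at most $1/(4\kappa)$. So all $h_G$ are defined with probability at least $3/4$. They are nonzero, so in that event the coefficient of $p_g$ at $k_0$ equals $1$. ∎

At a node of $X_{G'}$, the arm $F_{G'}$ nearly cancels the constant $1$. It remains to show that the other arms are usually small there. Put

$$\varphi_G(x)=\sum_{h\in Z_G}\mathbb P(h_G=h)\,\mathrm e(h\cdot x).$$

Call $x\in X$ *exceptional* if there are distinct $G,G'\in\mathcal G$ and $\nu\in\{1,\dots,D\}$ with $x\in X_{G'}$ and $|\varphi_G(\nu x)|>1/t$. Let $\mathcal N\subset\mathbb T^d$ be the set of points within maximum distance $1/(t^2DP)$ of an exceptional node.

**Lemma 3.3.** *Every non-exceptional $x\in X$ satisfies $\mathbb E|p_g(x)|^2\le2\kappa^2/t$. The Lebesgue measure of $\mathcal N$ is at most $t^3Dn_0/P^d$.*

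*Proof.* Let $x\in X_{G'}$ be non-exceptional. If $h_{G'}$ is defined, then $|1-F_{G'}(x)|\le2\pi/t$ by (3.4). For $G\ne G'$ we have

$$\mathbb E|F_G(x)|^2=\frac1{t^2}\sum_{y,y'\in Y_{\sigma_G}}\varphi_G\Big(\Big(\frac Dy-\frac D{y'}\Big)x\Big)\le\frac2t,$$

because the $t$ diagonal terms are at most $1$ and all others have modulus at most $1/t$. There are at most $\kappa$ groups, so the Cauchy–Schwarz inequality gives the first assertion.

For the second, let $\psi_{G'}(x)=\omega_{G'}^{-1}\sum_{h\in Z_{G'}}\mathrm e(h\cdot x)$. The Fourier coefficients of $\varphi_G\psi_{G'}$ are nonnegative and have sum at most $1$. The coefficient at $k$ is a sum over $Z_G\cap(k-Z_{G'})$, which is a $(G\cup G')$-coherent set. By Lemma 3.2 and (3.3), this coefficient is at most

$$\frac{9\kappa\mu_G}{P^d}\cdot\frac{\omega_{G\cup G'}}{\omega_{G'}}=\frac{9\kappa}{P^d}\cdot\frac{\mu_G\mu_{G'}}{\mu_{G\cup G'}}\le\frac{9\kappa n_0}{P^d}.$$

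Hence $\|\varphi_G\psi_{G'}\|_2^2\le9\kappa n_0/P^d$. The map $x\mapsto\nu x$ preserves Lebesgue measure, so the set

$$\big\{x\in\mathbb T^d:\ |(\varphi_G\psi_{G'})(\nu x)|\ge1/(2t)\big\} \tag{3.6}$$

has measure at most $36\kappa t^2n_0/P^d$.

If $x$ is exceptional because of $G,G',\nu$, then (3.4) gives $|(\varphi_G\psi_{G'})(\nu x)|\ge(1-2\pi/t)/t$. This function of $x$ has Lipschitz constant at most $2\pi dDP$. It therefore changes by at most $2\pi d/t^2$ within distance $1/(t^2DP)$. Consequently, $\mathcal N$ is covered by at most $\kappa^2D$ sets of the form (3.6). Since $36\kappa^3\le t$, the assertion follows. ∎

The frequency set has to be chosen before the blocks. We therefore replace the random $g$ by one fixed sample. Call a list of blocks *rational* if all its vectors $\Delta$ and $\xi$ have coordinates in $n^{-6}\mathbb Z$.

**Lemma 3.4.** *Let $T=t^4$. There are $g^{(1)},\dots,g^{(T)}$ such that, for every rational undersized list, the associated polynomials $p_\tau=p_{g^{(\tau)}}$ satisfy*

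$$\sum_{\tau=1}^T\|p_\tau\|_2^2\ge\frac T2,\qquad\sum_{\tau=1}^T|p_\tau(x)|^2\le\frac{3\kappa^2T}{t}\quad\text{for all non-exceptional }x\in X.$$

*Proof.* A subgroup of $\mathbb T^d$ of order $M$ is generated by $d$ points of $M^{-1}\mathbb Z^d/\mathbb Z^d$. So there are $n^{O(1)}$ rational blocks of size less than $n^2$, and $\exp(O(\kappa\log n))$ rational undersized lists. Each list has at most $\kappa n^2$ nodes. For each list, fix the choices of Section 3.1.

Draw the $g^{(\tau)}$ independently. Consider one list and one non-exceptional node. By Hoeffding's inequality and Lemma 3.2, the first inequality fails with probability at most $\exp(-T/8)$. By Hoeffding's inequality and Lemma 3.3, the second fails with probability at most $\exp(-2Tt^{-2}(2\kappa)^{-4})$. Both bounds are at most $\exp(-t)$. Since $t\ge\kappa^8$ and $\kappa\ge\log n$, the union bound completes the proof. ∎

### 3.3 Main result

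**Theorem 3.5.** *Let $d\ge1$, $\beta\in(0,1)$ and $\gamma>1/\beta$, and let $n$ be sufficiently large in terms of $d,\beta,\gamma$. For every $\kappa\ge\log n$ there is a set*

$$K\subset\{1,\dots,\lfloor n^{2/d}\rfloor\}^d,\qquad|K|=n,$$

*with the following property. If $X$ is a union of $L\le\kappa$ blocks of sizes $M_1,\dots,M_L$ and $\mathcal S(X,K)\le\kappa$, then*

$$\prod_{\ell=1}^L\max\Big\{1,\ \exp\big((\log\kappa)^\gamma\big)\frac{M_\ell}{n}\Big\}\ge n^{1-\beta}. \tag{3.7}$$

*In particular, (3.7) holds whenever such a union carries an MZ inequality for $\Pi_K$ with nonnegative weights and $B/A\le\kappa^2$.*

*Proof.* If $E>n^2$, then (3.7) is trivial. Otherwise, use Lemmas 2.3 and 3.4 to define

$$K=\Omega\cup\bigcup_{\tau=1}^TK(g^{(\tau)})\subset\{-R,\dots,R\}^d.$$

By (2.5), $|K|\le n$. Translating $K$ leaves $\mathcal S(X,K)$ unchanged, and adding frequencies cannot decrease it. Since $2R+1\le n^{2/d}$, it suffices to show that $\mathcal S(X,K)>\kappa$ for this $K$ and every undersized list. We begin with a rational list.

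*Step 1: the non-exceptional nodes.* Let $p=\sum_\tau\epsilon_\tau p_\tau$ with independent uniform signs $\epsilon_\tau$, and put $V=\sum_\tau\|p_\tau\|_2^2\ge T/2$. We have $\mathbb E\|p\|_2^2=V$, and always $\|p\|_2^2\le TV$. Hence $\|p\|_2^2\ge V/2$ with probability at least $1/(2T)$.

For a non-exceptional node $x$, Hoeffding's inequality for the real and imaginary parts gives

$$\mathbb P\Big(|p(x)|>2\log n\,\sqrt{3\kappa^2T/t}\Big)\le4\exp(-\log^2n).$$

The sum of these probabilities over at most $\kappa n^2$ nodes is less than $1/(2T)$. Using $\log n\le\kappa$ and $t\ge\kappa^8$, we can thus fix the signs so that

$$\|p\|_2\ge\frac{t^2}{2},\qquad|p(x)|\le7\kappa^{-2}\|p\|_2\quad\text{for all non-exceptional }x\in X. \tag{3.8}$$

In addition, $\|p\|_\infty\le2\kappa T\le t^5$.

*Step 2: the exceptional nodes.* Let $\Psi$ be the convolution of the indicator function of $\mathcal N$ with the product Fejér kernel of degree $R/2=t^8DP$. Then $0\le\Psi\le1$, and $\|\Psi\|_2^2$ is at most the measure of $\mathcal N$.

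The univariate Fejér kernel of degree $R/2$ has mass at most $1/(R\delta)$ outside $[-\delta,\delta]$. Taking $\delta=1/(t^2DP)$, we get $1-\Psi(x)\le d/t^6$ at every exceptional node $x$. Hence $|p(x)(1-\Psi(x))|\le1$ at these nodes.

The polynomial $f=p\Psi$ has frequencies in $\{-R,\dots,R\}^d$. By Lemma 3.3,

$$\|f\|_2^2\le\frac{R^d}{n}\|f\|_2^2\le(2t^8D)^d\,t^{13}D\,\Theta^{-c_0}.$$

For $c_0$ sufficiently large, we therefore have $\|f\|_2\le1$, and Lemma 2.3 gives $\tilde f\in\Pi_\Omega$ with $\|f-\tilde f\|_\infty\le1$. Put

$$p^*=p-\tilde f=p(1-\Psi)+(f-\tilde f)\in\Pi_K.$$

Then $\|p^*\|_2\ge\|p\|_2-2$. With (3.8), we obtain

$$\max_{x\in X}|p^*(x)|\le7\kappa^{-2}\|p\|_2+2\le8\kappa^{-2}\|p^*\|_2.$$

*Step 3: arbitrary shifts.* Given any undersized list, round its vectors $\Delta$ and $\xi$ to the grid $n^{-6}\mathbb Z^d$. The sizes do not change, and each node moves by at most $n^{-4}$. Take the polynomial $p^*$ of the rounded list. Its Lipschitz constant is at most $2\pi dR\sqrt n\,\|p^*\|_2$, and $R\le n^2$. On the original nodes, therefore,

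$$|p^*(x)|\le\big(8\kappa^{-2}+O(n^{-3/2})\big)\|p^*\|_2<\kappa^{-1}\|p^*\|_2,$$

where we used $\kappa=n^{o(1)}$. Thus $\mathcal S(X,K)>\kappa$. The last assertion of the theorem follows from (1.1). ∎

**Remark 3.6.** These sets occur as candidate sets in [14, Alg. 1]. Suppose that the algorithm runs without detection errors on a polynomial with support $K\times\{0\}\subset\mathbb Z^{d+1}$. Then its last candidate set is $K\times\{0\}$. The projection of a block to the first $d$ coordinates is a block of no greater size, so Theorem 3.5 applies to that step.

The theorem concerns rules that discretize the whole span of the candidates. It does not restrict methods such as [13], which exploit sparsity within the candidate set.

## 4 Complexity

Throughout this section, $d\ge2$ is fixed, and $K$ ranges over all $n$-element subsets of $\{0,\dots,n\}^d$. This class includes the sets of Theorem 3.5. All upper bounds below are attained by unshifted rank-1 lattices of prime size.

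### 4.1 A fixed number of lattices

Let $M^*(n,L,\kappa)$ be the least $M$ such that every $K$ admits a union $X$ of at most $L$ blocks, of total size at most $M$, with $\mathcal S(X,K)\le\kappa$.

**Corollary 4.1.** *Fix $L\ge1$, and let $\kappa=\kappa(n)$ satisfy $\sqrt L\le\kappa\le\exp((\log n)^{o(1)})$. Then*

$$n^{1+1/L-o(1)}\le M^*(n,L,\kappa)\le2L\,n^{1+1/L}.$$

*Proof.* For the upper bound, use Proposition 1.2 with all $M_\ell$ equal to a prime in $[n^{1+1/L},2n^{1+1/L}]$.

For the lower bound, fix $\beta$ and $\gamma$ and apply Theorem 3.5 with $\max\{\kappa,\log n\}$ in place of $\kappa$. Then $E=n^{o(1)}$, and (3.7) gives $\max_\ell M_\ell\ge n^{1+(1-\beta)/L}/E$. Finally, $\beta>0$ was arbitrary. ∎

### 4.2 The number of lattices

Fix $b\ge1$. For $\rho\ge4$, let $L^*(n,\rho)$ be the least $L$ such that every $K$ admits a union $X$ of at most $L$ blocks, each of size at most $\rho n$, with $\mathcal S(X,K)\le(\log n)^b$.

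**Corollary 4.2.** *For fixed $\beta\in(0,1)$ and $\gamma>1/\beta$, and for all sufficiently large $n$,*

$$\frac{(1-\beta)\log n}{\log\rho+(b\log\log n)^\gamma}\le L^*(n,\rho)\le\Big\lceil\frac{\log n}{\log(\rho/2)}\Big\rceil. \tag{4.1}$$

*In particular:*

1. *If $\rho=(\log n)^b$, then $L^*(n,\rho)=\log n/(\log\log n)^{1+o(1)}$. The lower bound also holds for all smaller $\rho$.*
2. *If $\rho=n^{o(1)}$ and $\log\rho$ grows faster than every power of $\log\log n$, then $L^*(n,\rho)=(1+o(1))\log n/\log\rho$.*

*Proof.* For the upper bound, use Proposition 1.2 with a prime in $[\rho n/2,\rho n]$. The resulting stability constant is $\sqrt L\le\log n$.

For the lower bound, take $\kappa=(\log n)^b$. There is nothing to prove if $L>\kappa$. Otherwise (3.7) gives $(E\rho)^L\ge n^{1-\beta}$, which is the lower bound in (4.1).

For the first special case, take $\gamma>1$ arbitrarily close to $1$ and $\beta\in(1/\gamma,1)$. For the second, take $\beta$ arbitrarily small. ∎

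**Remark 4.3.** The lower bound $\log n/(\log\log n)^{1+o(1)}$ also applies to the cosine-transformed lattices used for Chebyshev expansions in [14, Sec. 4.2]. The frequencies in Theorem 3.5 have positive coordinates. For $p\in\Pi_K$, the algebraic polynomial

$$\check p(\xi)=\sum_{k\in K}\hat p_k\prod_{j=1}^d\sqrt2\,T_{k_j}(\xi_j)$$

therefore has norm $\|p\|_2$ with respect to the Chebyshev measure. It satisfies

$$\check p(\cos2\pi x_1,\dots,\cos2\pi x_d)=2^{-d/2}\sum_{\epsilon\in\{\pm1\}^d}p(\epsilon_1x_1,\dots,\epsilon_dx_d).$$

So if $L$ transformed blocks have stability constant at most $(\log n)^b$, their $2^dL$ reflections on the torus have stability constant at most $2^{d/2}(\log n)^b$. The argument for Corollary 4.2, with $b+1$ in place of $b$, then bounds $2^dL$ from below.

## 5 Conclusion

Replacing exact cubature by an MZ inequality, as proposed in [14], cannot reduce the worst-case size of a rule on a fixed number $L$ of lattices below $|K|^{1+1/L-o(1)}$. For the stability constant this exponent is attained by random rank-1 lattices. Shifts, weights, composite sizes and higher rank do not improve it. At polylogarithmic oversampling, almost logarithmically many lattices are necessary.

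Three questions remain open here.

- Proposition 1.2 controls only the lower MZ constant. We do not claim that our bounds are attained when the ratio $B/A$ has to be bounded.
- At constant oversampling, a factor $(\log\log n)^{1+o(1)}$ separates the two sides of (4.1).
- The instability is measured in the $\ell_2$ norm of the coefficients. We do not know whether the exponent $1+1/L$ is also necessary when each coefficient only has to be stable individually under uniformly bounded sampling errors.
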